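# The price of informative observation times in covariance estimation for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subjects in a longitudinal study are often weighted equally, to guard against dependence between their visit rates and their outcomes. We determine how much accuracy this dependence costs in the shared frailty Poisson model. We assume a fixed frailty distribution with finite mean, Hölder smoothness of order $p$, moment conditions on the curves, and a positive fraction of uncensored subjects. The target is the covariance function among subjects who would make at least two visits under complete follow-up. For noninformative visits, we find the minimax integrated squared error for every such frailty distribution, within a factor $\log^2 n$. For informative visits, we find its exact order, which does not depend on the frailty distribution. The two risks have the same order if and only if the frailty has finite variance. Under a Pareto tail of index $\alpha\in(1,2)$, they differ by a power of $n$. If $\alpha<2-1/(p+1)$, noninformative visits allow the covariance to be estimated at the univariate rate $n^{-2p/(2p+1)}$, although the mean number of visits is bounded. One estimator, whose subject weights change with the resolution, attains all the upper bounds without knowing the frailty distribution or whether visits are informative.

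**Keywords:** covariance function; frailty; functional data analysis; informative observation times; minimax lower bound

## 1 | INTRODUCTION

The covariance function of longitudinal data is estimated from pairs of visits made by the same subject. Frequent visitors supply a large share of these pairs, but they may not resemble the rest of the population.

The Parkinson's disease study analyzed by Weaver et al. (2023) illustrates the conflict. Visit counts there range from 2 to 38, so one patient contributes a single pair and another contributes 703. Frequent visitors also report milder symptoms. Weaver et al. modeled the dependence through a shared frailty. They argued that equal weights for observations (OBS) cause bias, and gave the covariance rate $n^{-2p/(2p+2)}$ for penalized splines with equal weights for subjects (SUBJ). After simulations with gamma and lognormal frailties, they recommended SUBJ weights whether or not visits are informative. This raises two questions. How far can their rate be improved? Is anything lost by allowing the visits to be informative?

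Weighting under noninformative visits was studied by Zhang and Wang (2016, 2018) and Xiao (2020), who bounded the risk of smoothers with one weight per subject. For mean estimation, Gupta and Sriperumbudur (2026) obtained a lower bound involving the arithmetic mean of the counts and a SUBJ upper bound involving their harmonic mean. With a fixed frailty distribution of finite mean, both averages are of constant order, so that comparison shows no gap. Sang et al. (2022) treated visits driven by the observed history, which is a different mechanism.

Existing minimax results for covariance functions include the nearly univariate rate of Cai and Yuan (2010) under tensor-product smoothness, and the bivariate rate of Yan and Yao (2026) over approximation classes. For Hölder balls, Nembé (2026) identified positive semidefiniteness as an obstacle to matching lower bounds. We know of no result that describes how the minimax covariance risk depends on the tail of the visit counts, or that compares informative and noninformative visits at the same count distribution.

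In this paper we make that comparison, for the target defined in Section 2.1 and under the assumptions of Section 3.1. The noninformative risk is governed by the truncated moments $\mathbb E\{(Z\wedge x)(Z\wedge y)\}$ of the frailty $Z$ (Theorem 1). The informative risk has one order for all frailty distributions (Theorem 2). Both are smaller than $n^{-2p/(2p+2)}$ by a power of $n$, and their ratio is bounded exactly when $\mathbb EZ^2<\infty$ (Corollary 1). The loss is at most a power of $\log n$ if the frailty only shifts the curve within a finite-dimensional space and our conditions hold at each frailty value (Theorem 3). Section 4 works out Pareto frailties, and the Supporting Information contains the proofs.

## 2 | METHODS

### 2.1 | Model specification

We observe $n$ independent and identically distributed subjects on $[0,1]$, with

$$Y_{il}=W_i(T_{il})+\epsilon_{il}\quad(1\le l\le m_i),\qquad W_i(t)=\mu^*(t,Z_i)+X_i(t). \tag{1}$$

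Here $Z_i\ge0$ is a latent frailty with distribution $G$, the curve $W_i$ is jointly measurable, and $\mu^*(t,Z_i)=\mathbb E\{W_i(t)\mid Z_i\}$. Given $(Z_i,W_i)$, visits follow a Poisson process $N_i^*$ with intensity $Z_i\lambda_0(t)$. The function $\lambda_0$ is unknown, and we scale the frailty so that $\int\lambda_0=1$. Visits are recorded up to an observed censoring time $C_i$. The errors are centered, independent and identically distributed. Errors and censoring times are independent of each other and of all other variables.

Visits are *noninformative* if $W_i$ is independent of $Z_i$. In the *informative* model, the dependence is unrestricted.

Our targets are

$$\mu(t)=\mathbb E\{W(t)\mid N^*(1)\ge2\},\qquad \sigma(s,t)=\operatorname{cov}\{W(s),W(t)\mid N^*(1)\ge2\}.$$

For noninformative visits, these are the marginal mean and covariance. For informative visits they may differ from the marginal ones, which are the targets stated by Weaver et al. (2023). However, SUBJ covariance weights give subject $i$ total weight $I(m_i\ge2)$, so without censoring they average over exactly the population used here. Our covariance lower bounds also hold for the marginal target. We write $\Gamma=\sigma+\mu\otimes\mu$.

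### 2.2 | Estimation of mean function

The estimators use the smoothness $p$ and the constant $R$ of Section 3.1. Retain the subjects with $C_i=1$ and $m_i\ge2$, and divide them into three groups of equal size $n_1$, discarding any remainder. If $n_1=0$, return zero. Put each subject's visits in random order.

Let $r=\lceil p\rceil$, and let $V_j$ consist of the piecewise polynomials of degree less than $r$ on $2^j$ equal cells. Let $P_j$ be the orthogonal projection onto $V_j$, and put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$ (Alpert, 1993). Fix a finest resolution $\bar K=2^L$. Let $B(t)$ be the vector of cellwise orthonormal Legendre polynomials spanning $V_L$. We identify elements of $V_L$ with their coefficient vectors.

The matrix $H=\int BB^{\mathsf T}\lambda_0$ is block diagonal. Define $\hat H$ by averaging $B(T_{i1})B(T_{i1})^{\mathsf T}$ over the first group and clipping the eigenvalues to $[1/R,R]$. Put $b_t=\hat H^{-1}B(t)\in V_L$. For each subject in the second group, let $\ell_i=\lfloor m_i/2\rfloor$ and

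$$U_i=\frac1{\ell_i}\sum_{l=1}^{\ell_i}Y_{il}b_{T_{il}},\qquad U_i'=\frac1{\ell_i}\sum_{l=\ell_i+1}^{2\ell_i}Y_{il}b_{T_{il}}.$$

The *thinned* version sets $\ell_i=1$ for everyone, in the spirit of within-cluster resampling (Hoffman et al., 2001). The estimator $\hat\mu$ is the average of the thinned $U_i$ at $\bar K\asymp n^{1/(2p+1)}$, clipped to $[-R,R]$.

### 2.3 | Estimation of covariance function

We estimate the blocks $Q_j\Gamma Q_k$ separately for $j\le k\le L$. Write $J=2^j$ and $K=2^k$.

The following heuristic motivates the weights. A coefficient of a curve at resolution $J$ has variance at most of order $J^{-p-1}$ on average, and $m$ visits measure it with variance of order $1/m$. A product of two measured coefficients therefore has precision of order $(m\wedge J^{p+1})(m\wedge K^{p+1})$. This resembles SUBJ weighting at coarse resolutions and OBS weighting at fine ones.

For caps $1\le M_1\le M_2$, define

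$$w_i=(\ell_i\wedge M_1)(\ell_i\wedge M_2),\qquad w_+=\sum_iw_i,\qquad \tilde\Gamma_{jk}=\frac1{w_+}\sum_iw_i\,Q_jU_i\otimes Q_kU_i'. \tag{2}$$

Let $\bar J$ be the largest power of two with $\bar J^{p+1}\le\bar K^p$. Put $J'=J\wedge\bar J$ and $K'=\bar K\wedge(JK/J')$. We use two choices of caps:

$$\text{Scheme 1: } M_1=M_2=(J')^{p+1};\qquad \text{Scheme 2: } M_1=(J')^{p+1},\quad M_2=(K')^{p+1}.$$

Let $\hat\Gamma_{jk}$ be the Frobenius projection of $\tilde\Gamma_{jk}$ onto the nuclear norm ball of radius $C_0(JK)^{-p/2}$, where $C_0=C_0(p,R)$ comes from Lemma 1. This projection soft-thresholds the singular values. Nuclear norm regularization was used for covariance functions by Koltchinskii et al. (2016) and Wong and Zhang (2019). Assemble the blocks into $\hat\Gamma$, using transposes when $j>k$.

We also allow a correction of rank $\nu$. Let $\tilde\Gamma$ be the average of the thinned $U_i\otimes U_i'$, and add to $\hat\Gamma$ a best Frobenius approximation of $\tilde\Gamma-\hat\Gamma$ of rank at most $\nu$.

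Form a candidate for each $\bar K\le n$, each scheme, the full and the thinned data, and each integer $0\le\nu\le\log^3n$. Clip every candidate pointwise to $[-R-R^2,R+R^2]$. Choose the candidate $\hat g$ that minimizes the SUBJ criterion on the third group,

$$\frac1{n_1}\sum_i\frac1{m_i(m_i-1)}\sum_{l\ne l'}\{Y_{il}Y_{il'}-g(T_{il},T_{il'})\}^2. \tag{3}$$

The final estimator is $\hat\sigma=\hat g-\hat\mu\otimes\hat\mu$.

## 3 | THEORETICAL PROPERTIES

### 3.1 | Notation and assumptions

We use $\|\cdot\|$ for the Euclidean, $L_2$ and Frobenius norms. The Hölder ball of order $p>0$ and radius $R$ contains the functions whose partial derivatives of order less than $r$ are bounded by $R$, and whose derivatives of order $r-1$ are Hölder with exponent $p-r+1$ and constant $R$.

Fix $q>4+4/p$ and a sufficiently large $R\ge R_0(p,q)$. Call the law of a curve $W$ *regular* if its mean and covariance lie in these Hölder balls and

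$$\sup_t\mathbb E|W(t)|^q\le R,\qquad \mathbb E\langle W,u\rangle^4\le R\{\mathbb E\langle W,u\rangle^2\}^2\quad\text{for all }u\in L_2. \tag{4}$$

**Assumption 1.** The distribution $G$ is fixed, with $0<\mathbb EZ<\infty$.

**Assumption 2.** $1/R\le\lambda_0\le R$, $\mathbb P(C=1)\ge1/R$, and $\mathbb E|\epsilon|^q\le R$.

**Assumption 3.** The law of $W$ given $N^*(1)\ge2$ is regular.

Assumption 1 keeps the data sparse. Assumption 2 covers the uncensored and mixed censoring designs of Weaver et al. (2023). Our moment conditions are stronger than their fourth moment conditions. Every Gaussian process satisfies the second condition in (4).

For a given $G$, let $\mathcal P^{\rm inf}$ be the class of all models satisfying these assumptions, and let $\mathcal P^{\rm non}$ be its noninformative subclass. The corresponding minimax risks $\inf\sup\mathbb E\|\check\sigma-\sigma\|^2$, over all estimators $\check\sigma$, are $\mathcal R_n^{\rm inf}$ and $\mathcal R_n^{\rm non}$. Statements hold for all large $n$. Constants in $\lesssim$ and $\asymp$ may depend on $p,q,R$ and $G$. Put

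$$d_p=2-\frac1{p+1},\qquad \Psi(x,y)=\mathbb E\{(Z\wedge x)(Z\wedge y)\}.$$

### 3.2 | Minimax risk for the mean function

For the mean, neither informativeness nor the frailty distribution affects the rate.

**Proposition 1.** Under Assumptions 1–3, the minimax integrated squared error for $\mu$ has order $n^{-2p/(2p+1)}$ over both classes, and $\hat\mu$ attains it.

### 3.3 | Minimax risk for the covariance function

Define

$$\rho_n=\sup_{1\le J\le K}\ \min\left\{K^{-2p},\ J^{-p-1}K^{-p},\ \frac{JK}{n\Psi(J^{p+1},K^{p+1})}\right\}, \tag{5}$$

where $J$ and $K$ are integers. Let $K_n$ be the largest power of two $K$ such that

$$K^{2p+1}\sum_{J\in\{1,2,4,\dots\}:\ J^{p+1}\le K^p}\frac{J}{\Psi(J^{p+1},J^{p+1})}\le n. \tag{6}$$

**Theorem 1.** Under Assumptions 1–3,

$$\rho_n\lesssim\mathcal R_n^{\rm non}\le\sup_{\mathcal P^{\rm non}}\mathbb E\|\hat\sigma-\sigma\|^2\lesssim\min\{\rho_n\log^2n,\ K_n^{-2p}\}.$$

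The lower bound holds already for centered Gaussian curves, Gaussian errors, $\lambda_0=1$ and no censoring.

The three terms in (5) limit a perturbation of the covariance on a $J\times K$ grid. They come from smoothness, positive semidefiniteness and detectability, respectively. The bound $K_n^{-2p}$ removes the logarithms in the examples of Section 4, except at one critical index.

**Theorem 2.** Under Assumptions 1–3,

$$\mathcal R_n^{\rm inf}\asymp\sup_{\mathcal P^{\rm inf}}\mathbb E\|\hat\sigma-\sigma\|^2\asymp n^{-2p/(2p+d_p)}.$$

The lower bound persists if $W(t)$ is required to be independent of $Z$ at each fixed $t$. When $G$ has no atoms, it also persists in the submodel of (1) with $X_i\equiv0$.

Thus the loss can occur even when outcome levels at single visits show no association with the frailty. For continuous frailties, requiring $X_i$ to be independent of $Z_i$ does not remove it.

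**Corollary 1.** Under Assumptions 1–3, $\mathcal R_n^{\rm inf}/\mathcal R_n^{\rm non}$ is bounded if $\mathbb EZ^2<\infty$, and tends to infinity if $\mathbb EZ^2=\infty$.

Structure in the frailty effect removes almost all of the loss. For a fixed integer $r_0\ge1$, let $\mathcal P^{r_0}\subset\mathcal P^{\rm inf}$ be defined by three conditions: $X$ is independent of $Z$; the law of $W$ given $Z$ is almost surely regular; and all the functions $\mu^*(\cdot,z)$ lie in one unknown linear space of dimension at most $r_0$. This class contains $\mathcal P^{\rm non}$.

**Theorem 3.** Under Assumptions 1–3, $\sup_{\mathcal P^{r_0}}\mathbb E\|\hat\sigma-\sigma\|^2\lesssim\rho_n\log^3n$, with a constant that also depends on $r_0$.

## 4 | PARETO FRAILTIES

**Corollary 2.** Suppose that Assumptions 1–3 hold and that $\mathbb P(Z>z)\asymp z^{-\alpha}$ for $z\ge1$, with $\alpha>1$. Then

$$\mathcal R_n^{\rm non}\asymp\begin{cases}n^{-2p/(2p+1)},&1<\alpha<d_p,\\ n^{-2p/\{2p+1+p(\alpha-d_p)\}},&d_p<\alpha<2,\\ (n\log n)^{-2p/(2p+d_p)},&\alpha=2,\\ n^{-2p/(2p+d_p)},&\alpha>2.\end{cases}$$

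At $\alpha=d_p$, the risk lies between constant multiples of $n^{-2p/(2p+1)}$ and $(n/\log n)^{-2p/(2p+1)}$.

In the first regime, the covariance surface can be estimated as fast as the mean curve, although the expected total number of observations is $O(n)$. Table 1 gives the case $p=2$, for which the rate in Weaver et al. (2023) is $n^{-2/3}$.

**TABLE 1** Order of the minimax covariance risk when $p=2$

| Frailty | Noninformative visits | Informative visits |
|---|---|---|
| $1<\alpha<5/3$ | $n^{-4/5}$ | $n^{-12/17}$ |
| $5/3<\alpha<2$ | $n^{-12/(6\alpha+5)}$ | $n^{-12/17}$ |
| $\alpha=2$ | $(n\log n)^{-12/17}$ | $n^{-12/17}$ |
| Finite variance | $n^{-12/17}$ | $n^{-12/17}$ |

## 5 | DISCUSSION

The frailties simulated by Weaver et al. (2023) have finite variance. For these, our results support equal subject weights: a suitable estimator based on two visits per subject is rate optimal under either kind of visit process. With infinite variance, frequent visitors permit a faster rate, and no estimator can guarantee that rate under unrestricted dependence. Using the SUBJ criterion to choose among differently weighted fits secures the faster rate when visits are noninformative and keeps the optimal guarantee when they are not.

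We have not determined the exact logarithmic factor at $\alpha=d_p$, for irregular frailty tails, or in Theorem 3. The estimator is designed to establish rates. It uses $p$ and $R$, discards censored subjects, and has not been evaluated numerically.

## SUPPORTING INFORMATION

### A | Lower bounds

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12 and Lemma 2.6). Suppose that models are indexed by $\omega\in\{-1,1\}^D$ and that the target has coordinates $\tau\omega_1,\dots,\tau\omega_D$ along a fixed orthonormal system. If models differing in one sign have total variation distance at most $1-c$, the minimax squared error is at least $cD\tau^2/2$. A Kullback–Leibler divergence of at most $k_0$ allows $c=e^{-k_0}/2$.

Throughout this section, $\lambda_0=1$, $C_i=1$, and the errors are standard normal. Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$. For integers $J\le K$, put

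$$\phi_j(t)=\phi(2Jt-j+1)\quad(1\le j\le J),\qquad \psi_k(t)=\phi(2Kt-K-k+1)\quad(1\le k\le K).$$

These $J+K$ functions have disjoint supports.

#### A.1 | Theorem 1

Let $\delta^2\le\min\{K^{-2p},J^{-p-1}K^{-p}\}$, and set $a=J^{-p/2}$ and $b=\delta J^{p/2}$. For $\omega\in\{-1,1\}^{J\times K}$ and independent standard normal $\xi_j,\eta_k$, define

$$W^\omega=\sum_j\xi_j\Big(a\phi_j+b\sum_k\omega_{jk}\psi_k\Big)+K^{-p/2}\sum_k\eta_k\psi_k.$$

The last sum limits what can be learned even from a completely observed curve. The covariance of $W^\omega$ is

$$\sigma_\omega=a^2\sum_j\phi_j\otimes\phi_j+\delta\sum_{j,k}\omega_{jk}(\phi_j\otimes\psi_k+\psi_k\otimes\phi_j)+\sum_{k,k'}\{b^2(\omega^{\mathsf T}\omega)_{kk'}+K^{-p}I(k=k')\}\psi_k\otimes\psi_{k'}.$$

We have $\delta\le K^{-p}$ and $Jb^2\le K^{-p}$. Because the supports are disjoint, derivatives of order $l\le r$ are $O(J^{l-p})$ for the first sum and $O(K^{l-p})$ for the other two. Interpolating between orders $r-1$ and $r$ bounds the Hölder norm uniformly. Hence $W^\omega$ is regular when $R\ge R_0$.

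Let $\omega$ and $\omega'$ differ only at $(j,k)$. For one subject, reveal $Z$, the visit times, and all the normal scores except $\xi_j$ and $\eta_k$. This cannot decrease the divergence. Let $v$ and $h$ be the vectors of values, at the visit times, of

$$a\phi_j+b\sum_{k'\ne k}\omega_{jk'}\psi_{k'}\qquad\text{and}\qquad\psi_k.$$

After the revealed terms are subtracted, the observations are $\xi_j(v\pm bh)+K^{-p/2}\eta_kh+\epsilon$.

If $v=0$ or $h=0$, the two laws agree. Otherwise, since $v\perp h$, they differ only in the coordinates along $v$ and $h$. These coordinates are bivariate normal, with the same variances under both laws and with correlations $\pm\varrho$, where

$$\varrho^2=\frac{\|v\|^2}{1+\|v\|^2}\cdot\frac{b^2\|h\|^2}{1+(b^2+K^{-p})\|h\|^2}\le\frac12.$$

The divergence is

$$\frac{2\varrho^2}{1-\varrho^2}\le4b^2(\|v\|^2\wedge1)(\|h\|^2\wedge K^p).$$

Given $Z$, the variables $\|v\|^2$ and $\|h\|^2$ depend on the Poisson process over disjoint sets, so they are independent. Their means are at most $Z(a^2/J+b^2)/2\le ZJ^{-p-1}$ and $Z/K$. By Jensen's inequality, the divergence for one subject, given $Z$, is at most

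$$\frac{4\delta^2}{JK}(Z\wedge J^{p+1})(Z\wedge K^{p+1}). \tag{7}$$

Take $\delta^2$ equal to the minimum in (5). The divergence for $n$ subjects is then at most 4. The coordinate of $\sigma_\omega$ along the normalized $\phi_j\otimes\psi_k$ is $\tau\omega_{jk}$, with $\tau\asymp\delta(JK)^{-1/2}$. Assouad's lemma gives risk $\gtrsim\delta^2$, uniformly in $J$ and $K$. Taking the supremum proves the bound. ∎

#### A.2 | Theorem 2

Choose $z_0<\infty$ and $\pi\in(0,1]$ so that an indicator $S$ with $\mathbb P(S=1\mid Z)=\pi I(Z\le z_0)$, conditionally independent of the visits, satisfies $\mathbb P\{S=1\mid N^*(1)\ge2\}=1/2$. Let $\bar\sigma$ be the average of $\sigma_\omega$ over all $\omega$. Given $(Z,S)$, let $W$ be centered Gaussian, with covariance $\sigma_\omega$ if $S=1$ and $\bar\sigma$ if $S=0$.

The target is $(\sigma_\omega+\bar\sigma)/2$. An equal mixture of two centered Gaussian laws satisfies the second condition in (4) with constant 6, so Assumption 3 holds. Also, $\sigma_\omega(t,t)=\bar\sigma(t,t)$, so each $W(t)$ is independent of $Z$.

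Reveal $S$. Only subjects with $Z\le z_0$ carry information about $\omega$, and (7) bounds the total divergence by $4z_0^2n\delta^2/(JK)$. Take

$$K=\lceil n^{1/(2p+d_p)}\rceil,\qquad J=\lfloor K^{p/(p+1)}\rfloor,\qquad\delta=K^{-p}.$$

Then $JK\asymp K^{d_p}$ and the divergence is bounded. Assouad's lemma gives risk $\gtrsim K^{-2p}$. For the marginal covariance, the coefficient $1/2$ of $\sigma_\omega$ becomes $\mathbb P(S=1)>0$, and the same argument applies.

Now let $G$ have no atoms, and fix an integer $M\ge2$. Consider $G$ and the measures $\mathbb P(m=l,Z\in\cdot)$ for $l\le M$, each restricted to $\{z\le z_0\}$ and to its complement. By Lyapunov's convexity theorem, any measurable set can be halved simultaneously for finitely many finite atomless measures. Repeated halving produces the binary digits of a uniform variable $u(Z)$ that is independent of the pair $(I(Z\le z_0),\,m\wedge(M+1))$.

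Generate $S$ and the normal scores from $u(Z)$ and $I(Z\le z_0)$. Then $W$ is a function of $Z$, so $X\equiv0$. The joint law of $(W,m\wedge(M+1))$ is unchanged. Hence the target and Assumption 3 are unchanged, and the law of the data moves by at most $n\mathbb P(m>M)$ in total variation. A large $M$ preserves the lower bound. ∎

#### A.3 | Proposition 1

Take the deterministic curves $W=K^{-p}\sum_k\omega_k\psi_k$ with $K\asymp n^{1/(2p+1)}$. Neighboring models have divergence at most $n\mathbb E(Z)K^{-2p-1}=O(1)$. Assouad's lemma gives risk $\gtrsim K^{-2p}$. ∎

### B | Upper bounds

The clipped estimators and the targets are bounded, so events of probability $O(1/n)$ may be ignored. We condition on the set of retained subjects and assume $n_1\asymp n$. These subjects are independent draws from the population with $N^*(1)\ge2$. Given $(Z_i,W_i,m_i)$, their randomly ordered visit times are independent with density $\lambda_0$.

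Every resolution analyzed below satisfies

$$n^{1/(2p+2)}\lesssim\bar K\lesssim n^{1/(2p+1)}. \tag{8}$$

Put $\delta=\bar K^{-p}$, so that $\bar K/n\lesssim\delta^2$. Define the operator $\mathcal Au=\int b_t\,u(t)\lambda_0(t)\,dt$. It satisfies $\|\mathcal A\|_{\rm op}\le R^2$ and equals $\hat H^{-1}H$ on $V_L$.

#### B.1 | Preliminary bounds

**Lemma 1.** Let $\mathcal E=\{\|\hat H-H\|_{\rm op}\le\bar K^{-p/2}\}$.

(a) $\mathbb P(\mathcal E^c)=O(1/n)$, and $\mathbb E\|\mathcal A\mu-\mu\|^2+\mathbb E\|\mathcal A\Gamma\mathcal A^*-\Gamma\|^2\lesssim\delta^2$.

(b) Fix $\hat H$ in $\mathcal E$. For any regular $W$ and $j\le L$, we have $\mathbb E\|Q_j\mathcal AW\|^2\le C_0J^{-p}$ and $\mathbb E\|Q_j\mathcal AW\|^4\lesssim J^{-2p}$.

(c) $\|Q_jb_t\|^2\lesssim J$, and $\int\langle b_t,u\rangle^2dt\le R^2\|u\|^2$.

*Proof.* (a) We have $\|B(t)\|^2\le r^2\bar K$. Each entry of $B(T)B(T)^{\mathsf T}$ has size and variance $O(\bar K)$. Clipping acts cell by cell and cannot increase the Frobenius error in a cell. Bernstein's inequality therefore gives $\mathbb P(\mathcal E^c)\lesssim\bar K\exp(-cn\bar K^{-p-1})=O(1/n)$.

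Each diagonal block of $\hat H-H$ has expected squared norm $O(\bar K/n)$. It follows that $\mathbb E\|\mathcal Au-u\|^2\lesssim(\bar K/n)\|u\|^2$ for fixed $u\in V_L$. Apply this to $P_L\mu$ and to the columns of $\Gamma_L=P_L\Gamma P_L$, noting that

$$\|\mathcal A\Gamma_L\mathcal A^*-\Gamma_L\|\le(1+R^2)\|\mathcal A\Gamma_L-\Gamma_L\|.$$

Taylor's theorem gives $\|\mu-P_L\mu\|+\|\Gamma-\Gamma_L\|\lesssim\delta$. Since $\mathcal A$ is bounded, (a) follows.

(b) For $j\ge1$, the range of $Q_j$ has an orthonormal basis of $rJ/2$ functions. Each such function $e$ is supported on an interval of length $2/J$ and is orthogonal to polynomials of degree less than $r$. Subtracting a Taylor polynomial from the second moment function of $W$ gives $\mathbb E\langle W,e\rangle^2\lesssim J^{-p}\|e\|_{L_1}^2\lesssim J^{-p-1}$. This is the classical trace argument for smooth positive kernels (compare Reade, 1983).

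Thus $\mathbb E\|Q_jW\|^2\lesssim J^{-p}$ for all $j\ge0$, and $\mathbb E\|W-P_LW\|^2\lesssim\bar K^{-p}$. The first claim follows from

$$\|\mathcal AW-P_LW\|\le R\|\hat H-H\|_{\rm op}\|W\|+R^2\|W-P_LW\|.$$

The constants here depend only on $p$ and $R$. The coordinates of $Q_j\mathcal AW$ are linear functionals of $W$, so (4) and the Cauchy–Schwarz inequality give the second claim.

(c) The function $b_t$ is supported on one finest cell and has norm at most $Rr\bar K^{1/2}$. Hence $\|b_t\|_{L_1}\le Rr$, and $\|Q_jb_t\|\le\|P_jb_t\|\le rJ^{1/2}\|b_t\|_{L_1}$. Finally, $\int\langle b_t,u\rangle^2dt=\|\hat H^{-1}P_Lu\|^2$. ∎

#### B.2 | The error in one block

We treat two situations together.

- For full data under $\mathcal P^{\rm non}$ or $\mathcal P^{r_0}$, let $\mathcal F$ be generated by the first group and by the $(Z_i,m_i)$ of the second.
- For thinned data under $\mathcal P^{\rm inf}$, let $\mathcal F$ be generated by the first group alone.

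In both situations, given $\mathcal F$, the $\ell_i$ are fixed and the curves are independent with regular laws. The times used are independent of the curves. Put $\Gamma^\sharp_{jk}=\mathbb E(\tilde\Gamma_{jk}\mid\mathcal F)$, and assemble these blocks into $\Gamma^\sharp$. For noninformative or thinned data, $\Gamma^\sharp=\mathcal A\Gamma\mathcal A^*$.

Let $\kappa=q/2$ and $\gamma=p(\kappa-2)/2$. Our choice of $q$ gives $\gamma>1$. Write $\|\cdot\|_\kappa$ for the Schatten norm. The noncommutative Rosenthal inequality (Junge & Xu, 2003) states that, for independent centered random matrices $S_i$ and $\kappa\ge2$,

$$\mathbb E\Big\|\sum_iS_i\Big\|_\kappa^\kappa\le C_\kappa\left\{\Big\|\Big(\sum_i\mathbb ES_iS_i^{\mathsf T}\Big)^{1/2}\Big\|_\kappa^\kappa+\Big\|\Big(\sum_i\mathbb ES_i^{\mathsf T}S_i\Big)^{1/2}\Big\|_\kappa^\kappa+\sum_i\mathbb E\|S_i\|_\kappa^\kappa\right\}. \tag{9}$$

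The constant does not depend on the dimensions.

**Lemma 2.** On $\mathcal E$, for $j\le k\le L$,

$$\mathbb E(\|\hat\Gamma_{jk}-\Gamma^\sharp_{jk}\|^2\mid\mathcal F)\lesssim\frac{(JK)^{-p}M_1M_2+J^{-p}KM_1}{w_+}+D_{jk}, \tag{10}$$

with $D_{jk}=JK/w_+$. If $JM_1^2\le w_+$, the bound also holds with

$$D_{jk}=\{J(K/w_+)^{\kappa/2}(JK)^{-\gamma}\}^{1/(\kappa-1)}. \tag{11}$$

*Proof.* All expectations are conditional on $\mathcal F$. Write $Q_jU_i=x_i+\zeta_i$ and $Q_kU_i'=x_i'+\zeta_i'$, where $x_i=Q_j\mathcal AW_i$ and $x_i'=Q_k\mathcal AW_i$. Given $W_i$, the vectors $\zeta_i$ and $\zeta_i'$ are independent and centered. Lemma 1(c) gives

$$\mathbb E(\|\zeta_i\|^2\mid W_i)\lesssim\frac J{\ell_i}(1+\|W_i\|^2),\qquad \mathbb E(\langle\zeta_i,u\rangle^2\mid W_i)\lesssim\frac1{\ell_i}\int\langle b_t,Q_ju\rangle^2\{1+W_i(t)^2\}\,dt. \tag{12}$$

The Marcinkiewicz–Zygmund inequality in Hilbert space, applied given $W_i$, yields $\mathbb E\|\zeta_i\|^q\lesssim(J/\ell_i)^{q/2}$. The same bounds hold for $\zeta_i'$ at resolution $K$. The weights satisfy

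$$w_i\le M_1M_2,\qquad w_i/\ell_i\le M_1,\qquad (w_i/\ell_i)^2\le w_i. \tag{13}$$

Write $\tilde\Gamma_{jk}-\Gamma^\sharp_{jk}=\Xi_1+\Xi_2$, where $\Xi_2=w_+^{-1}\sum_iS_i$ and $S_i=w_i\zeta_i\otimes\zeta_i'$. Both parts are sums of independent centered matrices. By Lemma 1(b), (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\|\Xi_1\|^2\lesssim\frac1{w_+^2}\sum_iw_i^2\left\{(JK)^{-p}+\frac{J^{-p}K+JK^{-p}}{\ell_i}\right\}.$$

Since $J\le K$, (13) bounds this by a multiple of the first term in (10). Similarly, $\mathbb E\|\Xi_2\|^2\lesssim JK/w_+$.

From (12), Lemma 1(c) and the pointwise fourth moments,

$$\mathbb E\{\|\zeta_i'\|^2\langle\zeta_i,u\rangle^2\}\lesssim K\|u\|^2/\ell_i^2.$$

Thus $\sum_i\mathbb ES_iS_i^{\mathsf T}$ has operator norm $O(Kw_+)$ and rank $O(J)$. Likewise, $\sum_i\mathbb ES_i^{\mathsf T}S_i$ has operator norm $O(Jw_+)$ and rank $O(K)$. Moreover,

$$\sum_i\mathbb E\|S_i\|_\kappa^\kappa\lesssim(JK)^{\kappa/2}\sum_i(w_i/\ell_i)^\kappa\le(JK)^{\kappa/2}M_1^{\kappa-2}w_+.$$

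If $JM_1^2\le w_+$, all three terms in (9) are $O\{J(Kw_+)^{\kappa/2}\}$. Hence

$$\mathbb E\|\Xi_2\|_\kappa^\kappa\lesssim J(K/w_+)^{\kappa/2}. \tag{14}$$

The nuclear norm of $\Gamma^\sharp_{jk}$ is at most $w_+^{-1}\sum_iw_i\mathbb E(\|x_i\|\|x_i'\|)\le C_0(JK)^{-p/2}$, so it lies in the ball onto which we project. Therefore $\Delta=\hat\Gamma_{jk}-\Gamma^\sharp_{jk}$ satisfies

$$\|\Delta\|^2\le\langle\Xi_1+\Xi_2,\Delta\rangle,\qquad\|\Delta\|_1\le2C_0(JK)^{-p/2}.$$

Duality and interpolation of Schatten norms give $\langle\Xi_2,\Delta\rangle\le\|\Xi_2\|_\kappa\|\Delta\|_1^{1-2/\kappa}\|\Delta\|^{2/\kappa}$. Consequently,

$$\|\Delta\|^2\lesssim\|\Xi_1\|^2+\min\left[\|\Xi_2\|^2,\ \{\|\Xi_2\|_\kappa^\kappa(JK)^{-\gamma}\}^{1/(\kappa-1)}\right].$$

Take expectations, and use (14) and Jensen's inequality. ∎

#### B.3 | Summing the blocks

Let $\bar w(x,y)=n_1\mathbb E\{(\ell_i\wedge x)(\ell_i\wedge y)\}$. In this subsection $J$ and $K$ are powers of two.

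**Lemma 3.** In either situation of Section B.2, the following bounds hold with the expectation restricted to an event of probability $1-O(1/n)$.

(a) If $\bar K\sum_{J\le\bar J}J/\bar w(J^{p+1},J^{p+1})\lesssim\delta^2$, then Scheme 1 satisfies $\mathbb E\|\hat\Gamma-\Gamma^\sharp\|^2\lesssim\delta^2$.

(b) If $JK/\bar w(J^{p+1},K^{p+1})\lesssim\delta^2$ uniformly over $J\le\bar J$ and $J\le K\le\bar K$, then Scheme 2 satisfies $\mathbb E\|\hat\Gamma-\Gamma^\sharp\|^2\lesssim\delta^2\log^2n$.

*Proof.* Under either hypothesis, the caps of the corresponding scheme satisfy $\bar w(M_1,M_2)/(M_1M_2)\gtrsim(\bar K/\bar J)^p$. By (8), this grows at least as a power of $n$. Chernoff's inequality gives

$$\mathbb P(w_+<\bar w/2)\le\exp\{-\bar w/(8M_1M_2)\}.$$

We may therefore work on the event that $\mathcal E$ holds and $w_+\ge\bar w/2$ in every block.

First consider a block with $M_1=\bar J^{p+1}$ and $w_+\gtrsim\bar J\bar K\delta^{-2}$. Since $\bar J\to\infty$, we have $JM_1^2\le\bar K^{2p+1}\le w_+$ for large $n$. Put $u=JK/(\bar J\bar K)$ and $y=K/\bar K$. Substitute

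$$J=\bar Ju/y,\qquad K/w_+\lesssim y\delta^2/\bar J,\qquad(\bar J\bar K)^{-p}\asymp\bar J\delta^2$$

into the two choices of $D_{jk}$. The smaller one satisfies

$$D_{jk}\lesssim\delta^2\min\left\{u,\ (u^{1-\gamma}y^{\kappa/2-1})^{1/(\kappa-1)}\right\}. \tag{15}$$

(a) If $J\le\bar J$, then (10) is $O\{JK/\bar w(J^{p+1},J^{p+1})\}$. By hypothesis, these terms sum to $O(\delta^2)$.

If $J>\bar J$, the hypothesis gives $w_+\gtrsim\bar J\bar K\delta^{-2}$. Since $M_2\le K^{p+1}$, the first term of (10) is $O\{\delta^2(\bar J/J)^py\}$, which sums to $O(\delta^2)$. For fixed $y$, one term in (15) increases geometrically along dyadic $u$ and the other decreases geometrically. They are equal at $u=y^{1/(p+2)}$. The sum over $J$ is therefore $O(\delta^2y^{1/(p+2)})$, and the sum over dyadic $y\le1$ is $O(\delta^2)$.

(b) Here $J'\le J\le K\le K'$, $J'K'\le JK$, and $w_+\gtrsim J'K'\delta^{-2}$. The numerator in (10) is at most $2J'K'$, so the first term is $O(\delta^2)$.

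If $JK\le\bar J\bar K$, then $J'K'=JK$ and $JK/w_+\lesssim\delta^2$. Otherwise $(J',K')=(\bar J,\bar K)$, and (15) applies with $u>1$. Thus each of the $(L+1)^2$ blocks contributes $O(\delta^2)$. ∎

#### B.4 | Validation

Condition on the first two groups. For a candidate $g$, let $\hat d_g$ be criterion (3) at $g$ minus its value at $\Gamma$. Its mean is

$$d_g=\iint(g-\Gamma)^2(s,t)\,\lambda_0(s)\lambda_0(t)\,ds\,dt\asymp\|g-\Gamma\|^2.$$

For one random pair of visits, the loss difference has second moment $O(d_g)$, because $g$ is bounded and the responses have bounded fourth moments given the times. Averaging over pairs cannot increase this moment. Hence $\operatorname{var}(\hat d_g)\lesssim d_g/n$.

Put $D=\max_g(|\hat d_g-d_g|-d_g/2)_+$. There are $O(\log^4n)$ candidates, and $(|x|-d/2)_+\le x^2/(2d)$ for $d>0$. Thus $\mathbb ED\lesssim\log^4n/n$. The definition of $\hat g$ gives $d_{\hat g}\le3\min_gd_g+4D$.

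Before clipping, $\hat\mu$ has conditional mean $\mathcal A\mu$ and integrated variance $O(\bar K/n)$. Lemma 1(a) now gives the upper bound in Proposition 1. It follows that

$$\mathbb E\|\hat\sigma-\sigma\|^2\lesssim\min_g\mathbb E\|g-\Gamma\|^2+n^{-2p/(2p+1)}. \tag{16}$$

It remains to exhibit one good candidate for each claimed bound.

#### B.5 | Theorems 1–3

*Theorem 1.* If $m$ is Poisson with mean $z$, then

$$\mathbb P\{\lfloor m/2\rfloor\ge1\vee(z/8)\}\gtrsim(1\wedge z)^2.$$

For $z\le8$ this follows from $\mathbb P(m=2)$, and for $z>8$ from Chebyshev's inequality. Hence the full data satisfy $\bar w(x,y)\gtrsim n\Psi(x,y)$ for $x,y\ge1$.

The sum in (6) lies between 1 and a multiple of $K$, so $\bar K=K_n$ satisfies (8). It also satisfies the hypothesis of Lemma 3(a). By Lemma 1(a), Scheme 1 with $\nu=0$ has risk $O(K_n^{-2p})$.

Taking $J=1$ in (5) and using $\Psi(1,y)\le\mathbb EZ$ gives $\rho_n\gtrsim n^{-2p/(2p+1)}$. Using $\Psi\ge\Psi(1,1)>0$ gives $\rho_n\lesssim n^{-p/(p+1)}$. Let $\bar K$ be the largest power of two with $\bar K^{-2p}>\rho_n$. Then (8) holds and $\delta^2\asymp\rho_n$.

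For $J\le\bar J$ and $J\le K\le\bar K$, the first two terms in (5) exceed $\rho_n$, so the third is at most $\rho_n$. This verifies the hypothesis of Lemma 3(b). Scheme 2 with $\nu=0$ therefore has risk $O(\rho_n\log^2n)$. Now apply (16). ∎

*Theorem 2.* For thinned data, $\bar w=n_1$. Choose $\bar K\asymp n^{1/(2p+d_p)}$. Then $\bar J\bar K/n\lesssim\delta^2$, so Lemma 3(a) applies. Lemma 1(a) and (16) complete the proof. ∎

*Theorem 3.* Use Scheme 2 on the full data, with $\delta^2\asymp\rho_n$ as above. Let $F$ be the space containing the functions $\mu^*(\cdot,z)$. Since $X$ is independent of $Z$, each difference $\mathbb E(W_i\otimes W_i\mid Z_i)-\Gamma$ lies in $F\otimes F$. Every block of $\Delta=\mathcal A\Gamma\mathcal A^*-\Gamma^\sharp$ therefore has rank at most $r_0$. So $\Delta$ has rank at most $\nu=r_0(L+1)^2$, which is below $\log^3n$ for large $n$.

Write

$$\tilde\Gamma-\hat\Gamma=\Delta+E+\Xi,\qquad E=\Gamma^\sharp-\hat\Gamma,\qquad\Xi=\tilde\Gamma-\mathcal A\Gamma\mathcal A^*.$$

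The best approximation $\hat\Delta$ of rank at most $\nu$ satisfies $\|\hat\Delta-\Delta\|^2\le2\langle E+\Xi,\hat\Delta-\Delta\rangle$. Since $\hat\Delta-\Delta$ has rank at most $2\nu$,

$$\|\hat\Gamma+\hat\Delta-\mathcal A\Gamma\mathcal A^*\|^2\lesssim\|E\|^2+\nu\|\Xi\|_{\rm op}^2. \tag{17}$$

For independent centered $d\times d$ matrices, Tropp (2016) shows that

$$\mathbb E\Big\|\sum_iS_i\Big\|_{\rm op}^2\lesssim v\log(2d)+\log^2(2d)\,\mathbb E\max_i\|S_i\|_{\rm op}^2,$$

where $v$ is the larger of the operator norms of $\sum_i\mathbb ES_iS_i^{\mathsf T}$ and $\sum_i\mathbb ES_i^{\mathsf T}S_i$. Apply this to $\Xi$, conditioning only on the first group. Lemma 1(c) and the moment conditions give $v\lesssim\bar K/n$ and $\mathbb E\max_i\|S_i\|_{\rm op}^2\lesssim\bar K^2n^{2/\kappa-2}$. Since $2/\kappa<p/(p+1)$, (8) implies $\mathbb E\|\Xi\|_{\rm op}^2\lesssim\bar K\log n/n$.

By Lemma 3(b), the right side of (17) has expectation $O(\rho_n\log^3n)$ on the event of that lemma. Lemma 1(a) and (16) finish the proof. ∎

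### C | Proofs of the corollaries

*Corollary 1.* If $\mathbb EZ^2<\infty$, then $\Psi$ is bounded. The choice of $J$ and $K$ in Section A.2 gives $\rho_n\gtrsim n^{-2p/(2p+d_p)}$, so the ratio is bounded.

If $\mathbb EZ^2=\infty$, then $\Psi(x,x)\to\infty$, and the sum in (6) is $o(K^{p/(p+1)})$. Hence $K_n/n^{1/(2p+d_p)}\to\infty$. Theorems 1 and 2 show that the ratio diverges. ∎

*Corollary 2.* The case $\alpha>2$ follows from Corollary 1 and Theorem 2. For $1\le x\le y$,

$$\int_0^x2z\,\mathbb P(Z>z)\,dz=\Psi(x,x)\le\Psi(x,y)\le\Psi(x,x)+x\,\mathbb E(Z-x)_+.$$

Thus $\Psi(x,y)\asymp x^{2-\alpha}$ for $1<\alpha<2$, and $\Psi(x,y)\asymp\log(2x)$ for $\alpha=2$. The sum in (6) has order

$$1,\qquad\log K,\qquad K^{p(\alpha-d_p)},\qquad K^{p/(p+1)}/\log K$$

for $\alpha<d_p$, $\alpha=d_p$, $d_p<\alpha<2$ and $\alpha=2$, respectively. Solving (6) gives the upper bounds.

For the lower bounds, evaluate (5) at $J=1$ and $K\asymp n^{1/(2p+1)}$ when $\alpha\le d_p$. When $d_p<\alpha\le2$, take $K=K_n$ and $J=\lfloor K^{p/(p+1)}\rfloor$. All three terms in (5) then have order $K_n^{-2p}$. ∎
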